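# A Short Proof of the Markov Property for Bipartite Graphical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite graphical causal models (BGCMs) describe a system of equations by a graph with nodes for both variables and equations. Mooij (2026) showed that $B$-separation in this graph implies conditional independence, also when some exogenous variables are non-random inputs. That proof passes through an auxiliary graph and two further separation criteria, and then invokes Markov properties for Bayesian networks. We give a direct proof in full generality. A $B$-separation splits the exogenous variables into two groups, such that each conditioning variable can be computed from one group and the earlier conditioning variables. Revealing the conditioning variables in causal order therefore never couples the groups. The proof consists of three short lemmas and uses no earlier Markov property.

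## 1 Introduction

Equilibrium models are often given as equations that do not say which variable each of them determines. Causal ordering (Simon, 1953) recovers this information from the pattern in which the variables occur. For the resulting partially oriented bipartite graph, Mooij (2026) introduced $B$-separation and proved a global Markov property (Theorem 16 there), together with an extension to non-random inputs (Theorem 18 there). The do-calculus for BGCMs rests on these results.

Their proof is a reduction. It translates $B$-separation into an intermediate criterion, $b$-separation, with a larger conditioning set. It translates that into $d$-separation in an acyclic graph, applies the Markov property of Lauritzen et al. (1990) or of Forré (2021), and finally shrinks the conditioning set again.

Our starting point is that all randomness in a BGCM sits at the exogenous nodes, and that open walks can always be glued at such a node. So we ask only which exogenous nodes an open walk can reach. The contributions are:

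1. We show that every $B$-separation induces a *splitting* of the exogenous variables (Lemmas 9 and 10). This is the entire graphical argument, including cycles and determinism.
2. We deduce both Markov properties at once from a kernel version (Lemma 12) of a familiar fact: two parties with independent data remain independent given their public conversation.

The only non-elementary results we import are two textbook facts about standard Borel spaces.

## 2 Background

We write $\mathbb P(X\,\Vert\,Z)$ for a Markov kernel with input $Z$, and $\otimes$ for the product of kernels. The following facts hold for standard Borel spaces.

- **Measurable graphs** (Kechris, 1995, Theorem 14.12). A map whose graph is measurable is itself measurable.
- **Disintegration** (Kallenberg, 2017, Theorem 1.25; see also Forré, 2021, Section 2.7). For every Markov kernel $\kappa(Y,T\,\Vert\,W)$ there is a Markov kernel $Q$ with
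$$\kappa(Y,T\,\Vert\,W)=Q(Y\,\Vert\,W,T)\otimes\kappa(T\,\Vert\,W).$$

The original proof relies on both as well, on the second through Forré's theorem.

## 3 Bipartite Graphical Causal Models

We recall the setting of Mooij (2026).

### 3.1 Clusters and Partial Orientation

Consider finitely many variables $(X_v)_{v\in V}$ and finitely many equations $0=\phi_f(X_{\mathrm{nb}(f)})$, $f\in F$. The bipartite graph $G$ joins each $f\in F$ to the nodes in $\mathrm{nb}(f)\subseteq V$. The variables in $U\subseteq V$ are *exogenous* and the others *endogenous*. We suppose that $G$ contains a perfect matching $M$ between $V\setminus U$ and $F$.

**Definition 1 (Clusters and partial orientation).** Take the smallest equivalence relation on $V\cup F$ that relates the two ends of each edge of $M$, and any two nodes of a closed $M$-alternating walk. Its classes $[a]$ are the *clusters*. In the *partial orientation* $\vec G$, an edge between $v\in V$ and $f\in F$ is a *double edge* $v\mathrel{=\!=}f$ if $[v]=[f]$. Otherwise it is an *arrow* $v\to f$, with *tail* $v$. The set $\mathrm{pa}([v])$ of *parents* consists of the tails of the arrows into $[v]$.

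Walks may repeat nodes and may be trivial. A walk is *anterior* if it traverses all of its arrows forwards. The set $\mathrm{ant}(C)$ consists of the nodes from which an anterior walk leads to $C$.

### 3.2 Solutions and Markov Kernels

**Assumption 2.** The matching $M$ exists, the value spaces $\mathcal X_v$ are standard Borel, and the real-valued functions $\phi_f$ are measurable. The exogenous variables range over $\mathcal X_U=\prod_{u\in U}\mathcal X_u$. For each endogenous cluster and each value of its parents, the equations of the cluster have exactly one solution for its variables.

The system is thus equivalent to
$$X_v=\Phi_v\big(X_{\mathrm{pa}([v])}\big),\qquad v\in V\setminus U, \tag{1}$$
where the $\Phi_v$ are the components of the cluster solutions. The following routine facts are verified in Appendix A.

**Lemma 3 (Basic structure).** *Under Assumption 2:*

1. *Every edge at an exogenous node is an arrow out of that node.*
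2. *If $p\in\mathrm{pa}([v])$, there is a walk $p\to f\mathrel{=\!=}\cdots\mathrel{=\!=}v$.*
3. *There is a total order $<$ on $V$ with $p<v$ whenever $p\in\mathrm{pa}([v])$.*
4. *The maps $\Phi_v$ are measurable.*

We fix such an order. Substituting (1) along it makes every $X_v$ a measurable function on $\mathcal X_U$. Let $J\subseteq U$. Leaving $X_J$ as an input and drawing the $X_u$, $u\in U\setminus J$, independently defines a Markov kernel $\mathbb P(X_V\,\Vert\,X_J)$. For $J=\emptyset$ this is a distribution $\mathbb P(X_V)$.

**Example 4 (Bathtub).** Mooij's running example, adapted from Iwasaki and Simon (1994), has positive variables, $U=\{I,K,g\}$, and equations
$$f_1:\ X_O=X_I,\qquad f_2:\ X_K\sqrt{X_P}=X_O,\qquad f_3:\ X_gX_D=X_P.$$
Its partial orientation consists of the arrows $K\to f_2$ and $g\to f_3$ and the chain
$$I\to f_1\mathrel{=\!=}O\to f_2\mathrel{=\!=}P\to f_3\mathrel{=\!=}D.$$

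## 4 Markov Property

### 4.1 $B$-Separation

Deleting the arrows of a walk cuts it into *segments*. An *exit* of a segment is a boundary node at which the walk starts or ends, or which is the tail of the adjoining arrow. A segment without exits is a *collider segment*: it lies between two arrows that both point into it.

For $C\subseteq V$, the set $\bar C=\mathrm{fdet}(C)$ of *functionally determined* nodes is obtained from $C$ by repeatedly adding any endogenous $v$ for which $\mathrm{pa}([v])$ is already included.

**Definition 5 ($B$-separation; Mooij, 2026).** A walk between variable nodes is *open* given $C$ if none of its exits lies in $\bar C$ and each of its collider segments meets $\mathrm{ant}(C)$. For $A,B,C\subseteq V$, we write $A\perp^B_{\vec G}B\mid C$ if no walk from $A$ to $B$ is open given $C$.

Note that *the exits of a walk are just its end nodes and the tails of its arrows*. Using paths instead of walks gives the same criterion (Appendix B).

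### 4.2 Global Markov Property

**Theorem 6 (Global Markov property; Mooij, 2026).** *Under Assumption 2 and with independent exogenous variables, for all $A,B,C\subseteq V$,*
$$A\perp^B_{\vec G}B\mid C\quad\Longrightarrow\quad X_A\perp\!\!\!\perp_{\mathbb P(X_V)}X_B\mid X_C.$$

### 4.3 Extended Global Markov Property

**Theorem 7 (Extended global Markov property; Mooij, 2026).** *Under Assumption 2, let $J\subseteq U$ be the set of inputs and let the other exogenous variables be independent. If $A,B,C\subseteq V$ satisfy $J\subseteq B\cup C$ and $A\perp^B_{\vec G}B\mid C$, then there is a Markov kernel $Q_A$ with*
$$\mathbb P(X_A,X_B,X_C\,\Vert\,X_J)=Q_A(X_A\,\Vert\,X_C)\otimes\mathbb P(X_B,X_C\,\Vert\,X_J). \tag{2}$$

The existence of such a kernel is, by definition, the transitional conditional independence of $X_A$ from $X_B$ given $X_C$ (Forré, 2021). The sets $A,B,C$ may overlap, and (2) must hold for every input value.

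## 5 Proof of the Markov Properties

We first record which exogenous variables are still needed to compute a variable once the earlier part of $X_C$ is known. We then use the separation to divide these between two parties. Finally, we let the parties announce $X_C$ one coordinate at a time.

Throughout, $C$ is fixed, "open" means open given $C$, and $C_{<v}:=\{c\in C:c<v\}$. "Is a function of" refers to a measurable function and to an identity that holds on all of $\mathcal X_U$.

### 5.1 Sources

**Definition 8 (Sources).** Define $S(v)\subseteq U$ recursively along $<$ by
$$S(v):=\{v\}\quad\text{if }v\in U,\qquad\qquad S(v):=\bigcup_{p\in\mathrm{pa}([v])\setminus C}S(p)\quad\text{if }v\in V\setminus U.$$

**Lemma 9 (Properties of sources).** *For every $v\in V$:*

1. *$X_v$ is a function of $X_{C_{<v}}$ and $X_{S(v)}$.*
2. *If $v\in\bar C\setminus C$, then $S(v)=\emptyset$.*
3. *For each $u\in S(v)$ there is an anterior walk $\pi(u,v)$ from $u$ to $v$ with no arrow tail in $\bar C$. If $v\notin C$, this walk is open.*

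*Proof.* We use induction along $<$. An exogenous node never lies in $\bar C\setminus C$, so for $v\in U$ all claims hold, with the trivial walk. Let $v$ be endogenous.

(1) In equation (1), each parent $p$ either lies in $C_{<v}$, or satisfies $S(p)\subseteq S(v)$ and $C_{<p}\subseteq C_{<v}$. Apply the induction hypothesis to the parents of the second kind.

(2) If $v\in\bar C\setminus C$, then $\mathrm{pa}([v])\subseteq\bar C$. Each parent $p\notin C$ therefore has $S(p)=\emptyset$.

(3) Choose a parent $p\notin C$ with $u\in S(p)$. By part 2, $p\notin\bar C$. Extend $\pi(u,p)$ by $p\to f\mathrel{=\!=}\cdots\mathrel{=\!=}v$, whose only arrow tail is $p$. The resulting walk is anterior, so it has no collider segment. Its first node $u$ is an arrow tail, and hence lies outside $\bar C$. If $v\notin C$, then $v\notin\bar C$ by part 2, so the walk is open. ∎

### 5.2 Splitting the Exogenous Variables

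Define
$$L:=\{u\in U:\text{some open walk leads from }A\text{ to }u\},\qquad R:=U\setminus L.$$

**Lemma 10 (Splitting).** *Under the hypotheses of Theorem 7:*

1. *$J\subseteq R$.*
2. *$S(a)\subseteq L$ for each $a\in A\setminus C$.*
3. *$S(b)\subseteq R$ for each $b\in B\setminus C$.*
4. *For each $c\in C$, $S(c)\subseteq L$ or $S(c)\subseteq R$.*

*Proof.* The reverse of an open walk is open. So is the concatenation of two open walks at an exogenous node $u$. Indeed, all edges at $u$ point out of it, so $u$ forms a non-collider segment by itself, no new exit arises, and the other segments are unchanged.

(1) An open walk from $A$ cannot end in $B$, by separation. Nor can it end in $C$, because its end node is an exit. Now use $J\subseteq B\cup C$.

(2) For $u\in S(a)$, the reverse of $\pi(u,a)$ is an open walk from $A$ to $u$.

(3) If $u\in S(b)\cap L$, an open walk from $A$ to $u$ followed by $\pi(u,b)$ would be an open walk from $A$ to $B$.

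(4) Let $u,u'\in S(c)$ be distinct, with $u\in L$. Then $c$ is endogenous, so $\pi(u,c)$ and $\pi(u',c)$ both start with an arrow. The first walk followed by the reverse of the second has exactly one collider segment, and that segment contains $c$. All exits of this walk, including $u$ and $u'$, are arrow tails of the two pieces and so lie outside $\bar C$. The walk is therefore open. Appending it to an open walk from $A$ to $u$ shows that $u'\in L$. ∎

**Example 11 (Bathtub: splitting).** Take $A=\{K\}$, $B=J=\{I\}$ and $C=\{O,D\}$. Separation holds because every walk from $K$ to $I$ uses the arrow with tail $O$. Here $S(O)=\{I\}=R$ and $S(D)=\{K,g\}=L$. The party holding $X_R$ announces $X_O=X_I$. The party holding $X_L$ can then announce $X_D=X_O^2/(X_K^2X_g)$.

### 5.3 Conditioning in Causal Order

The remaining lemma involves no graph.

**Lemma 12 (Public announcements).** *Let $Y$ be a random variable with a fixed distribution, and let $z$ be a parameter. Let $T=(T_1,\dots,T_n)$ be defined recursively, each $T_i$ by a fixed measurable rule of one of the forms*
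$$T_i=h_i(T_{<i},z)\qquad\text{or}\qquad T_i=h_i(T_{<i},Y),$$
*where all spaces are standard Borel. Write $\mathbb P_z$ for the resulting distribution. Then there is a single Markov kernel $Q$ such that, for every $z$,*
$$\mathbb P_z(Y,T)=Q(Y\,\Vert\,T)\otimes\mathbb P_z(T).$$

*Proof.* We use induction on $n$. For $n=0$, let $Q$ be the distribution of $Y$. For $n\ge1$, let $Q'$ be the kernel for $T':=T_{<n}$.

Suppose $T_n=h_n(T',z)$. For each fixed $z$, the variables $T$ and $T'$ generate the same $\sigma$-algebra. So we can take $Q(\cdot\,\Vert\,t',t_n):=Q'(\cdot\,\Vert\,t')$.

Suppose $T_n=h_n(T',Y)$. Let $\kappa(Y,T_n\,\Vert\,T')$ be the kernel that, given $t'$, draws $y$ from $Q'(\cdot\,\Vert\,t')$ and returns $(y,h_n(t',y))$. Disintegrate it as $Q(Y\,\Vert\,T',T_n)\otimes\kappa(T_n\,\Vert\,T')$. Neither $\kappa$ nor $Q$ involves $z$, and for every $z$,
$$
\begin{aligned}
\mathbb P_z(Y,T)&=\kappa(Y,T_n\,\Vert\,T')\otimes\mathbb P_z(T')\\
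&=Q(Y\,\Vert\,T)\otimes\kappa(T_n\,\Vert\,T')\otimes\mathbb P_z(T')\\
&=Q(Y\,\Vert\,T)\otimes\mathbb P_z(T).\qquad∎
\end{aligned}
$$

*Proof of Theorems 6 and 7.* Since $J\subseteq R$, the variable $Y:=X_L$ has a fixed distribution. Let $\mathbb P_z$ be the distribution of $X_V$ when $Y$ is drawn from it and $X_R$ is held at $z\in\mathcal X_R$.

By Lemmas 9(1) and 10(4), the variables $X_c$, $c\in C$, listed in increasing order, satisfy the hypothesis of Lemma 12. Hence one kernel $Q(Y\,\Vert\,X_C)$ is a conditional distribution of $Y$ given $X_C$ under every $\mathbb P_z$.

By Lemmas 9(1) and 10(2, 3), there are measurable maps $\alpha,\beta$ with
$$X_A=\alpha(X_C,Y),\qquad X_B=\beta(X_C,z),$$
where coordinates that belong to $C$ are read off from $X_C$. Define the Markov kernel
$$Q_A(E\,\Vert\,x_C):=\int\mathbf 1_E\big(\alpha(x_C,y)\big)\,Q(dy\,\Vert\,x_C).$$
Let $E\subseteq\mathcal X_A$ and $H\subseteq\mathcal X_B\times\mathcal X_C$ be measurable. For fixed $z$, the event $\{(X_B,X_C)\in H\}$ is determined by $X_C$. Conditioning on $X_C$ therefore gives
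$$\mathbb P_z\big(X_A\in E,\ (X_B,X_C)\in H\big)=\mathbb E_z\big[Q_A(E\,\Vert\,X_C)\,\mathbf 1_H(X_B,X_C)\big].$$
Write $z=(x_J,x_{R\setminus J})$ and integrate over the distribution of $X_{R\setminus J}$. Since $X_{R\setminus J}$ is independent of $Y$, Fubini's theorem turns $\mathbb P_z$ into $\mathbb P(\cdot\,\Vert\,X_J=x_J)$ on both sides. For every $x_J$, the two sides of (2) thus agree on all rectangles $E\times H$, which proves Theorem 7.

For $J=\emptyset$, equation (2) says that $\mathbb P(X_A\in E\mid X_B,X_C)=Q_A(E\,\Vert\,X_C)$ almost surely. This is Theorem 6. ∎

## 6 Discussion and Related Work

The framework and both theorems are due to Mooij (2026), whose proof is the only earlier one we know. The framework builds on Blom et al. (2021), and the treatment of determinism on the $D$-separation of Geiger et al. (1990). Our argument dispenses with the acyclification, with $b$-separation, with the equivalences between criteria, and with the change of conditioning set. Cycles are handled by Lemma 3, and determinism by Lemma 9(2).

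It also dispenses with the Markov property for Bayesian networks. That property has been proved by induction with the semigraphoid rules (Verma and Pearl, 1988), by moralization (Lauritzen et al., 1990), with asymmetric separoid rules in the presence of inputs (Forré, 2021), and by connectivity in string diagrams (Fritz and Klingler, 2023). Whichever of these proofs is used, $B$-separation must still be translated into its criterion. Section 5 replaces both the translation and the imported theorem.

The ingredients have precedents. The closest on the graphical side is the work of Zhang et al. (2026), who give a non-probabilistic characterization of $d$-separation in DAGs. Our sources are the exogenous counterpart of their *unblocked ancestors*. Lemma 10(4) parallels their propagation of changes through conditioned nodes that share such ancestors.

On the probabilistic side, it is well known in information theory that interactive communication preserves conditional independence; see Ahlswede and Csiszár (1993, Lemma 2.2) and Tyagi and Watanabe (2015, Lemma 6). Lemma 12 is that principle with one party's data made non-random.

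Explaining a conditional independence by disjoint groups of background variables is also an established idea. Pearl and Dechter (1996) used it for discrete feedback models, although their claim needs a stronger hypothesis than they stated (Neal, 2000). It underlies the factored space models of Garrabrant et al. (2024), where spaces are finite and it suffices that each conditioning event is a rectangle. On general spaces, rectangles no longer characterize conditional independence (Mayer, 2024, Section 8). This is why we condition in causal order.

## 7 Conclusion

Both Markov properties for BGCMs follow from one splitting of the exogenous variables, which can be read directly from the partially oriented graph. The proof also shows what the kernel in (2) depends on: it is built from the equations and the distribution of $X_L$ alone. It therefore remains valid when the distribution of $X_{R\setminus J}$ is changed arbitrarily, as long as $X_{R\setminus J}$ stays independent of $X_L$.

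## Supplementary Material

### A Clusters and Measurability

The facts in Lemma 3 are standard, and the original proof uses them too. We verify them for completeness.

*Proof of Lemma 3.* Form a directed graph $\Gamma$ on $V\cup F$ by directing every edge of $G$ from its variable to its equation, and adding the reverse of each matched edge. An alternating walk, read in one of its two directions, is a directed walk in $\Gamma$. So the nodes of a cluster are mutually reachable.

Conversely, a simple directed cycle in $\Gamma$ leaves each of its equations along a matched edge. It is therefore either one matched edge traversed both ways, or an alternating cycle. In both cases it lies within a cluster. Hence the clusters are the strongly connected components of $\Gamma$.

An exogenous node has no incoming edge in $\Gamma$, so it is a cluster by itself. This gives part 1. Two nodes of a component are joined by a walk inside it, and all edges of that walk are double. This gives part 2. For part 3, order the components topologically, and order the variables within each component arbitrarily.

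For part 4, the graph of the solution map of a cluster is the common zero set of the measurable functions $\phi_f$ of that cluster. The map is therefore measurable by the first fact in Section 2. ∎

### B Walks and Paths

Section 5 does not use the following observation. It shows that the theorems also cover the path formulation of $B$-separation mentioned by Mooij (2026).

**Lemma 13.** *A shortest open walk between two given variable nodes is a path.*

*Proof.* Suppose a node $x$ occurs twice, and delete the part of the walk between the two occurrences. This creates no new end node or arrow tail. So the shorter walk can fail to be open only if the segment at the splice is a collider segment.

In that case, on the original walk, the last arrow before the first of the two occurrences points forwards, and some later arrow points backwards. Follow the original walk from that occurrence until just before the first backward arrow. This stretch is anterior and ends in a collider segment of the original walk. That segment meets $\mathrm{ant}(C)$, and hence lies in $\mathrm{ant}(C)$, since its edges are double. Thus $x\in\mathrm{ant}(C)$, and the shorter walk is open, a contradiction. ∎
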